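# Regret Bounds for Gaussian Process Bandits with One Prior for All Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

In the noise-free Gaussian process bandit problem, a player who knows the prior evaluates a random function on $[0,1]^D$ at $T$ points and keeps the best value. For Lipschitz means and covariances with Hölder exponent $\alpha$, the known lower bound on the expected regret has order $T^{-\alpha/(2D)}/\sqrt{\log T}$, and it uses a different prior for each $T$. We determine how much of this bound a single prior can retain, for $0<\alpha\le2$. Over $K$ horizons, each at least twice the previous one, the largest possible fraction has exact order $K^{-1-\alpha/(2D)}$. We also find the slowest rate that one prior can sustain at all large horizons, down to the critical power of $\log\log T$. For a fixed non-degenerate stationary kernel, the exponent $\alpha/(2D)$ itself improves to $2\alpha/(D(4-\alpha))$, and we construct a kernel showing that this exponent is best possible.

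## 1 INTRODUCTION

Gaussian processes (GPs) are a standard model for objective functions that are expensive to evaluate. Grünewälder, Audibert, Opper and Shawe-Taylor (2010) studied the expected gap between the maximum of such a function and the best of $T$ exact evaluations. For a Lipschitz mean and an $\alpha$-Hölder covariance on $[0,1]^D$, they showed that a grid achieves order $T^{-\alpha/(2D)}\sqrt{\log T}$. For $\alpha\le1$, they built a prior from $2T$ independent bumps on which every strategy loses order $T^{-\alpha/(2D)}/\sqrt{\log T}$. As they point out, this lower bound gives no information about a kernel specified in advance.

Consider an engineer who has fixed a model and asks what a larger budget would buy. The bump example does not answer the question, because its regret drops to zero once the budget exceeds $2T$. The engineer needs to know how long one prior can remain hard.

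Later work gives much faster rates for particular priors, including smooth kernels (de Freitas et al., 2012) and Brownian motion (Grill et al., 2018). Shekhar and Javidi (2018) and Grosse et al. (2022) analyse hierarchical strategies through the canonical metric, the former with bounds that depend on the size of the near-optimal sets of the sample path. Wüthrich et al. (2021) improve the dependence of the grid bound on the Hölder constant. Bull (2011) determines worst-case rates over balls of reproducing kernel Hilbert spaces. Lower bounds that use one distribution for all sample sizes are a classical subject in learning theory (Antos and Lugosi, 1998). We know of no corresponding result for the Hölder class of priors.

Our analysis shows that hardness at one horizon uses two limited resources: a volume $v$ in which to hide the maximum, and a probability $p$ that the maximum lies there. The resulting regret is the fraction $pv^{\alpha/(2D)}$ of the worst case, and different horizons compete for both resources. The lower bound divides them explicitly. The upper bound finds a similar division inside an arbitrary prior. Its main ingredient is that the arms with a sizeable chance of being nearly optimal can all be predicted from a few observations.

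## 2 MAIN RESULTS

Let $R_T$ be the optimal expected regret for a given prior. Call a prior *admissible* if it satisfies the assumptions of Grünewälder et al., recalled in Section 4, with $0<\alpha\le 2$. Put
$$\gamma=\frac{\alpha}{2D},\qquad q=\frac1{1+\gamma},\qquad \psi(T)=\frac{T^{-\gamma}}{\sqrt{\log T}},\qquad a_n=\frac{R_{2^n}}{\psi(2^n)}\quad(n\ge1).$$

The first result is a construction. Whenever $b_n\ge0$ and $\sum_n b_n^q\le1$, a single admissible prior has $a_n\ge c\,b_n$ for all $n$ (Theorem 4.5). In the other direction, every admissible prior satisfies
$$\sum_{n\ge N}\big(a_n-C2^{-cN}\big)_+^{\,q}\le C\qquad\text{for all }N\ge1$$
(Theorem 4.1). Appendix A shows, for $\alpha\le1$, that the subtracted term cannot be omitted.

Together these give, for any horizons with $T_1\ge2$ and $T_{i+1}\ge2T_i$,
$$\sup_{\text{admissible priors}}\ \min_{i\le K}\frac{R_{T_i}}{\psi(T_i)}\asymp K^{-1-\gamma}.$$
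The case $K=1$ closes the logarithmic gap left by Grünewälder et al. However, every fixed admissible prior has $R_T=o(\psi(T))$. Moreover, some admissible prior satisfies
$$R_T\ge \frac{c\,T^{-\gamma}}{(\log T)^{3/2+\gamma}(\log\log T)^{\beta}}\qquad\text{for all large }T$$
if and only if $\beta>1+\gamma$.

For a fixed admissible prior with a non-degenerate stationary kernel, the gain is polynomial. Up to logarithms,
$$R_T\lesssim T^{-\gamma_*},\qquad \gamma_*=\frac{2\alpha}{D(4-\alpha)},$$
and one such prior attains this rate for infinitely many $T$ (Theorems 5.1 and 5.2). For $D=\alpha=1$, the sharp exponent moves from $1/2$ to $2/3$.

## 3 BACKGROUND

We write $\bar\Phi$ for the standard normal tail and $\Phi=1-\bar\Phi$. In this section $f$ is a GP with continuous paths on a compact set. Its canonical pseudometric is $d(x,y)=\operatorname{Var}(f(x)-f(y))^{1/2}$.

### 3.1 INEQUALITIES FOR SUPREMA

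If $f$ is centred, Dudley's bound states that $\mathbb E\sup f\le C\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon$, where $N(\varepsilon)$ is the covering number for $d$. If all variances are at most $\sigma^2$, then
$$\mathbb P(\sup f>\mathbb E\sup f+t)\le e^{-t^2/(2\sigma^2)}\qquad(t\ge0).\tag{1}$$
See Massart (2007) for both.

We also use Gaussian isoperimetry (Borell, 1975). Let $G$ be a measurable functional of $f$ that is $L$-Lipschitz under shifts in the reproducing kernel Hilbert space. If $\mathbb P(G>0)\le\bar\Phi(z)$, then $\mathbb P(G>t)\le\bar\Phi(z+t/L)$ for $t\ge0$. Since $\bar\Phi(z+u)\le e^{-zu}\bar\Phi(z)$ for $u\ge0$, integration gives
$$\mathbb E\,G_+\le L\,\bar\Phi(z)/z\qquad(z>0).\tag{2}$$
A difference of two suprema, over sets where the standard deviation is at most $\sigma$, has $L\le2\sigma$.

### 3.2 NEAR-MAXIMISERS

The following estimate is known. Ota (2026) proves a sharper form and traces the perturbation method to Chatterjee et al. (2013). We include a short proof.

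**Lemma 3.1** *Let $A_\varepsilon=\{x:f(x)\ge\sup f-\varepsilon\}$, $g=f-\mathbb Ef$ and $W=\mathbb E\sup g$. For $\varepsilon,\rho>0$, we have $\mathbb P(\operatorname{diam}_dA_\varepsilon\ge\rho)\le4\pi W\varepsilon/\rho^2$.*

PROOF. Let $g'$ be an independent copy of $g$. Since $g+tg'$ has the law of $\sqrt{1+t^2}\,g$,
$$\mathbb E\sup(f+tg')-\mathbb E\sup f\le t^2W/2.$$
Given $f$, the expectation of $\sup(f+tg')-\sup f$ is nonnegative, by evaluation at a maximiser of $f$. It is also at least $t\,d(x,y)/\sqrt{2\pi}-\varepsilon$ for any $x,y\in A_\varepsilon$, by evaluation at these two points. Take $t=2\sqrt{2\pi}\,\varepsilon/\rho$ and apply Markov's inequality. □

### 3.3 THE POSTERIOR PROCESS

After finitely many adaptive evaluations, the posterior is the continuous GP obtained by treating the evaluated points as fixed. Its standard deviation at $x$ is the $L^2$ distance from $f(x)-\mathbb Ef(x)$ to the span of the centred observations. This quantity is 1-Lipschitz for $d$, and it cannot increase when observations are added.

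## 4 THE BANDIT GAME WITH A FIXED PRIOR

Let $X=[0,1]^D$, with supremum norm $\|\cdot\|$. Fix $0<\alpha\le2$, $L_k>0$ and $L_\mu\ge0$. A GP $r$ with mean $\mu$ and covariance $k$ is admissible if, for all $x,y\in X$:

**(A1)** $|\mu(x)-\mu(y)|\le L_\mu\|x-y\|$.

**(A2)** $|k(x,x)-k(x,y)|\le L_k\|x-y\|^\alpha$.

We take the continuous version of $r$, put $M=\sup_Xr$, and let $x^*$ be a measurable maximiser. In this section the positive constants $c,C$ depend only on $D,\alpha,L_k,L_\mu$, and may change between occurrences.

### 4.1 GAME DEFINITION

In round $t=1,\dots,T$, the player chooses an arm $\hat x_t\in X$ using the previous observations and sees $r(\hat x_t)$. The optimal regret is
$$R_T=\inf_{\text{strategies}}\mathbb E\Big\{M-\max_{t\le T}r(\hat x_t)\Big\}.$$
Strategies may be randomised and may depend on the prior and on $T$. The sequence $R_T$ is nonincreasing.

### 4.2 GUARANTEE ACROSS HORIZONS

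To bound $R_T$ we analyse an explicit strategy, in three steps.

- We show that few observations suffice to predict all arms that are often near-optimal.
- We bound the cost of discarding regions on which the posterior variance is small.
- We sort the arms by the scale at which they cease to be often near-optimal, and charge each horizon to the corresponding scale.

**Theorem 4.1** *Every admissible prior satisfies, for every integer $N\ge1$,*
$$\sum_{n\ge N}\big(a_n-C2^{-cN}\big)_+^{\,q}\le C.$$

PROOF. After multiplying $r$ by a constant, we may assume that $d(x,y)$ and $|\mu(x)-\mu(y)|$ are both at most $\|x-y\|^{\alpha/2}$.

The *cubes of level $j$* are the $2^{jD}$ dyadic cubes of side $2^{-j}$, with boundaries assigned so that they form nested partitions of $X$. Write $x_Q$ for the centre of $Q$, and set
$$\theta_j=2^{-j\alpha/2},\qquad \omega_j=\max_{Q\text{ of level }j}\ \sup_{x\in Q}\{r(x)-r(x_Q)\}.$$
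By Dudley's bound, each inner supremum has expectation at most $C\theta_j$. By (1) and a union bound, there is $C_0$ such that $\Delta_j=C_0\theta_j\sqrt j$ satisfies
$$\mathbb E\,\omega_j\le\Delta_j,\qquad \mathbb P(\omega_j>\Delta_j+t\theta_j)\le2^{-jD}e^{-t^2/2}\qquad(j\ge1,\ t\ge0).\tag{3}$$

Put $\eta=D/12$. Call a cube $Q$ of level $j\ge1$ *likely* if
$$\mathbb P\big(r(x_Q)\ge M-\Delta_j\big)\ge2^{-\eta j}.$$
This property depends only on the prior. The next proposition simplifies the process by conditioning on a few coordinates, an idea familiar from correlation rounding (Raghavendra and Tan, 2012).

**Proposition 4.2** *There are a constant $A\ge1$ and deterministic sets $Z_j$ of at most $C2^{jD/2}$ arms such that, after $Z_j$ is played, the posterior standard deviation is at most $A\theta_j$ on every likely cube of level $j$.*

PROOF. Choose a constant $A_0$ so large that $\lambda=2\Delta_j/(A_0\theta_j)$ satisfies $e^{\lambda^2/2}\le2^{\eta j}$ for all $j$. Pick centres $x_1,x_2,\dots$ of likely level-$j$ cubes, each with conditional standard deviation at least $A_0\theta_j$ given its predecessors, for as long as possible. Let $Z_j=\{x_1,\dots,x_s\}$. The bound on the standard deviation holds with $A=A_0+1$. It remains to bound $s$, which we may assume positive.

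Let $H$ count the indices $i$ with $r(x_i)\ge M-\Delta_j$, so that $\mathbb EH\ge s2^{-\eta j}$. Put $M_i=\max_{l\le i}r(x_l)$. Call $i\ge2$ *close* if $r(x_i)\ge M_{i-1}-\Delta_j$, and a *jump* if $r(x_i)>M_{i-1}+\Delta_j$. Let $u_i$ and $h_i$ be the respective conditional probabilities given the earlier values.

For a standard normal $Y$ and any real $z$, Cauchy–Schwarz gives
$$\bar\Phi(z)=\mathbb E\big[e^{\lambda Y-\lambda^2/2}\mathbb 1_{Y>z+\lambda}\big]\le e^{\lambda^2/2}\,\bar\Phi(z+\lambda)^{1/2}.$$
Hence $u_i\le2^{\eta j}\sqrt{h_i}$. Put $t=2^{-\eta j}/\sqrt s\le1$ and
$$\Gamma_i=(1+t\,\mathbb 1_{i\text{ is close}})\,\mathbb 1_{i\text{ is not a jump}}.$$
The conditional expectation of $\Gamma_i$ is at most $1-h_i+\sqrt{h_i/s}\le1+1/(4s)$. Thus $\mathbb E\prod_{i>l}\Gamma_i\le2$ for each fixed $l\ge1$.

After the first index counted by $H$, no jump can occur, and every further index counted by $H$ is close. Therefore
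$$(1+t)^{H-1}\le1+\sum_{l=1}^s\prod_{i>l}\Gamma_i.$$
The right side has expectation at most $3s$. Jensen's inequality and $\log(1+t)\ge t/2$ now give
$$s2^{-\eta j}\le\mathbb EH\le1+2^{\eta j+1}\sqrt s\,\log(3s)\le C2^{\eta j}s^{2/3}.$$
So $s\le C2^{6\eta j}=C2^{jD/2}$. □

**Proposition 4.3** *Let $f$ be a continuous GP with standard deviation at most $\sigma$ on $F_0\cup F_1\cup\dots\cup F_N$, where only $F_0$ may be empty. Put*
$$p=\mathbb P\Big(\max_{i\ge1}\sup_{F_i}f>\sup_{F_0}f\Big).$$
*For every integer $s\ge2$, one can keep $F_0$ and at most $s$ of the other sets so that the expected supremum over the union decreases by at most*
$$C\sigma p\,\frac{\log_+(N/s)}{\sqrt{\log s}}.$$

PROOF. We may assume $p>0$. Delete sets one at a time, and suppose that $l>s$ sets remain besides $F_0$. For each of them, let $G_i$ be its supremum minus the supremum over all the other remaining sets, including $F_0$.

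The events $\{G_i>0\}$ are disjoint and lie in the event defining $p$. One of them therefore has probability at most $p/l$. Write $p/l=\bar\Phi(z)$. Since $l\ge3$, we have $z\ge c\sqrt{\log l}$. By (2), deleting this set costs
$$\mathbb E(G_i)_+\le\frac{C\sigma p}{l\sqrt{\log l}}.$$
Sum over $s<l\le N$. □

We now sort the arms. Fix an integer $J\ge1$. Let $\tau(x)$ be the first level $i\ge J$ at which the cube containing $x$ is not likely, with $\tau(x)=\infty$ if there is none. The deterministic set $\{\tau=i\}$ is the union of a family $\mathcal W_i$ of level-$i$ cubes. Put
$$v_i=2^{-iD}|\mathcal W_i|,\qquad p_i=\mathbb P(\tau(x^*)=i).$$
Both sequences have sum at most one. We smooth them by setting
$$\tilde v_i=\sum_{l\ge J}2^{-|l-i|/2}v_l,\qquad \tilde p_i=\sum_{u\ge0}(1+u)\,\theta_u\,(p_{i+1}+\dots+p_{i+u+1}).$$
Then $\sum_i\tilde v_i\le C$ and $\sum_i\tilde p_i\le C$. The numbers $\nu_i=2^{iD}\tilde v_i$ satisfy
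$$|\mathcal W_i|\le\nu_i\le2^{iD},\qquad \sqrt2\,\nu_i\le\nu_{i+1}\le4^D\nu_i.\tag{4}$$
Let $h=\lfloor J/24\rfloor$. For $m\ge J$, let $j(m)$ be the largest integer $j\in[m,m+h]$ with $\nu_j\le2^{mD}$.

**Proposition 4.4** *There is an integer constant $n_0$ such that, for $m\ge J$ and $j=j(m)$,*
$$R_{2^{mD+n_0}}\le\frac{C\theta_m}{\sqrt m}\Big(2^{-cJ}+\tilde v_j^{\,\gamma}\,\tilde p_j\,\mathbb 1_{j<m+h}\Big).$$

PROOF. Write $B=2^{mD}$. We describe a strategy that uses at most $CB$ evaluations.

*First phase.* Play all level-$m$ centres, the sets $Z_m,\dots,Z_{m+h}$, and the centres of the cubes in $\mathcal W_J,\dots,\mathcal W_j$. By Proposition 4.2, (4) and $h\le m$, this takes at most $CB$ rounds.

Next, for each $i\in[J,j]$, *select* the $\lfloor2^{iD-\eta i/2}\rfloor$ cubes of $\mathcal W_i$ with the highest centre values, or all of them if there are fewer. Play all level-$(m+h)$ centres inside the selected cubes. The selected volume is at most $C2^{-\eta J/2}$, and $hD\le\eta J/2$, so this also takes at most $CB$ rounds.

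Define the depth of an arm by
$$e(x)=\begin{cases}\min\{\tau(x)-1,\ m+h\}&\text{if }\tau(x)>j,\\ m+h&\text{if $x$ lies in a selected cube},\\ m&\text{otherwise.}\end{cases}$$
Then $m\le e(x)\le m+h$, and the posterior standard deviation at $x$ is at most $A\theta_{e(x)}$. Indeed, the level-$e(x)$ cube containing $x$ is likely in the first case, and its centre has been played in the other two.

Let $\delta$ be the probability that $\tau(x^*)\le j$ and $x^*$ lies in no selected cube. Suppose that $x^*$ lies in an unselected cube of $\mathcal W_i$, $i\le j$, and that $\omega_i\le\Delta_i$. Then more than $2^{iD-\eta i/2}$ cubes of $\mathcal W_i$ have centre value at least $M-\Delta_i$. The expected number of such cubes is at most $2^{iD-\eta i}$, since no cube of $\mathcal W_i$ is likely. By (3) and Markov's inequality,
$$\delta\le\sum_{i\ge J}\big(2^{-iD}+2^{-\eta i/2}\big)\le C2^{-cJ}.$$
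The definition of $e$ gives
$$\mathbb P(e(x^*)\le i)\le\delta+\sum_{j<l\le i+1}p_l\qquad(m\le i<m+h).\tag{5}$$

*Second phase.* Start from $U_m=X$ and perform stages $i=m,\dots,3m-1$. At the start of stage $i$, the set $U_i$ contains $\{e\ge i\}$, and the rest of $U_i$ is covered by the level-$i$ cubes kept at the preceding stage, whose centres have been played. So the posterior standard deviation on $U_i$ is at most $A\theta_i$.

Apply Proposition 4.3 to the current posterior with $F_0=\{e>i\}$. The other sets are $Q\cap U_i$, where $Q$ runs over the $N_i$ cubes of level $i+1$ that meet $U_i\setminus F_0$. Keep at most
$$s_i=2+\big\lfloor B/(1+|i-j|)^2\big\rfloor$$
of them and play the centres of the corresponding cubes. Let $U_{i+1}$ be the union of $F_0$ and the kept sets.

We have $\sum_is_i\le CB$. Also $\log s_i\ge cm$, since $|i-j|\le2m$. The event defining $p$ in Proposition 4.3 implies $e(x^*)\le i$. Consequently, if $\Lambda_i$ is any deterministic upper bound on $\log_+(N_i/s_i)$, then
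$$\mathbb E\Big\{\sup_{U_i}r-\sup_{U_{i+1}}r\Big\}\le\frac{C\theta_i\Lambda_i}{\sqrt m}\,\mathbb P(e(x^*)\le i).\tag{6}$$

Since $N_i\le2^{(i+1)D}$, we can always take $\Lambda_i=C(1+i-m+h)$. For $j\le i<m+h$ we can take $\Lambda_i=C(1+i-j)$. This is immediate if $i=m$. If $i>m$, then $\{e=i\}\subset\{\tau=i+1\}$, so by (4),
$$N_i\le2^Ds_{i-1}+\nu_{i+1}\le CB\,4^{D(i-j)}.$$

*Total regret.* The set $\{e\ge3m\}$ is empty. Hence the best observed value is at least $\sup_{U_{3m}}r-\omega_{3m}$. Sum (6), using (5) for $i<m+h$ and bounding the probability by one for $i\ge m+h$. The regret is at most
$$\Delta_{3m}+\frac{C\theta_m}{\sqrt m}(1+h)(\delta+\theta_h)+\frac{C\theta_j}{\sqrt m}\,\tilde p_j\,\mathbb 1_{j<m+h}.$$
The first two terms are at most $C\theta_m2^{-cJ}/\sqrt m$. If $j<m+h$, maximality of $j$ gives
$$\nu_j\le2^{mD}<4^D\nu_j,\tag{7}$$
and so $\theta_j/\theta_m=(2^{(m-j)D})^\gamma\le C\tilde v_j^{\,\gamma}$. □

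By (7), each $j$ equals $j(m)$ with $j<m+h$ for at most two values of $m$. Since $\gamma q=1-q$, Hölder's inequality gives
$$\sum_{m\ge J}\Big(\tilde v_{j(m)}^{\,\gamma}\,\tilde p_{j(m)}\,\mathbb 1_{j(m)<m+h}\Big)^q\le2\sum_j\tilde v_j^{\,1-q}\tilde p_j^{\,q}\le C.\tag{8}$$

For $n\ge n_0+D$, put $m=\lfloor(n-n_0)/D\rfloor$. Then $R_{2^n}\le R_{2^{mD+n_0}}$ and $\theta_m/\sqrt m\le C\psi(2^n)$, and each $m$ arises from $D$ values of $n$. For $N\ge n_0+D$, the theorem follows from Proposition 4.4 and (8) with $J=\lfloor(N-n_0)/D\rfloor$. Smaller $N$ are covered by enlarging $C$, since $R_1\le C$ by Dudley's bound. □

### 4.3 A LOWER BOUND

We place a copy of the independent-bump example of Grünewälder et al. in each of infinitely many slabs. A two-dimensional Gaussian vector decides which slab contains the maximum. One further Gaussian variable makes the variance constant, which lets us cover $1<\alpha\le2$ as well.

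**Theorem 4.5** *For every nonnegative sequence with $\sum_{n\ge1}b_n^q\le1$, there is a centred admissible prior with $a_n\ge c\,b_n$ for all $n\ge1$.*

PROOF. Let $w_n$ be proportional to $b_n^q+n^{-2}$, with sum one. Then $w_n\ge\max(b_n^q,n^{-2})/3$. Cut $[0,1)$ into consecutive intervals of lengths $w_n$, with midpoints $t_n$. Put
$$I_n=[t_n-w_n/4,\ t_n+w_n/4],\qquad z_n=(\cos t_n,\sin t_n).$$
Let $z:[0,1]\to\mathbb R^2$ be continuous, equal to $z_n$ on $I_n$, affine between consecutive intervals $I_n$, and constant to the left of $I_1$. It is 2-Lipschitz.

Set $\rho_n=\varepsilon(w_n2^{-n})^{1/D}$ and $\sigma_n=\rho_n^{\alpha/2}$. Because $w_n\ge n^{-2}/3$, we can choose $\varepsilon>0$, depending only on $D$ and $\alpha$, so that for every $n$:

- the slab $I_n\times[0,1]^{D-1}$ contains $2^{n+1}$ disjoint open cubes of side $\rho_n$;
- $4\sqrt n\,\sigma_n\le w_n^2/10$.

Let $y_{n,i}$ be the centres of these cubes. Define
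$$\phi_{n,i}(x)=\sigma_n\big(1-2\|x-y_{n,i}\|/\rho_n\big)_+,\qquad u(x)=\big(z(x_1),(\phi_{n,i}(x))_{n,i}\big)\in\ell^2,$$
where $x_1$ is the first coordinate of $x$. At most one bump is nonzero at any point. Hence $|u(x)|^2\le2$ and $|u(x)-u(y)|\le6\|x-y\|^{\alpha/2}$.

With independent standard Gaussians $\xi\in\mathbb R^2$ and $\zeta,Y_{n,i}\in\mathbb R$, let
$$r(x)=\langle\xi,z(x_1)\rangle+\sum_{n,i}Y_{n,i}\,\phi_{n,i}(x)-\zeta\sqrt{4-|u(x)|^2}.$$
The paths are continuous, since $\sigma_n\max_i|Y_{n,i}|\to0$ almost surely. The variance equals $4$ everywhere, and $u\mapsto\sqrt{4-|u|^2}$ is 1-Lipschitz on $\{|u|^2\le2\}$. Thus
$$|k(x,x)-k(x,y)|=d(x,y)^2/2\le36\|x-y\|^\alpha.$$
The process $\sqrt{L_k}\,r/6$ is therefore admissible, and it suffices to bound the regret for $r$.

Fix $n$ and put $T=2^n$. Let $E$ be the event that

- $0\le\zeta\le1$;
- $|\xi|\ge1$ and the angle of $\xi$ lies in $I_n$;
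- $Y_{l,i}\le3\sqrt l$ for all $l\ne n$ and all $i$.

The last condition fails with probability at most $\sum_l2^{l+1}e^{-9l/2}<1/2$. So $\mathbb P(E)\ge cw_n$.

Put $V_l=\langle\xi,z_l\rangle-\sqrt3\,\zeta$. On $E$, for $l\ne n$, the angle between $\xi$ and $z_l$ is at most $1$ and exceeds the angle between $\xi$ and $z_n$ by at least $w_l/2$. Hence
$$V_n-V_l\ge2\sin^2(w_l/4)\ge w_l^2/10.$$
Outside the bumps we have $r\le V_n$ on $E$, because $z$ takes values in the closed convex hull of the $z_l$. On bump $(l,i)$,
$$r=V_l+Y_{l,i}\phi_{l,i}+\zeta\Big(\sqrt3-\sqrt{3-\phi_{l,i}^2}\Big).$$
On $E$ this is convex in $\phi_{l,i}\in[0,\sigma_l]$. Its supremum is therefore $V_l+\sigma_l(Y_{l,i}+\beta_l)_+$, where $\beta_l=\zeta(\sqrt3-\sqrt{3-\sigma_l^2})/\sigma_l\in[0,1]$. For $l\ne n$ this is at most $V_n$, by the choice of $\varepsilon$.

Give the player all variables except the $2T$ variables $Y_{n,i}$. Each round reveals at most one of these. Reveal further ones at the end, if necessary, so that exactly $T$ are known. Given the side information, the revealed values are independent standard normals. On $E$, since $\beta_n\ge0$, the regret is at least
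$$\sigma_n\Big[\big(\max_{i\le2T}Y_{n,i}\big)_+-\big(\max_{i\text{ revealed}}Y_{n,i}\big)_+\Big].$$
The conditional expectation of the bracket is
$$\int_0^\infty\Phi(t)^T\big(1-\Phi(t)^T\big)\,dt\ge\frac c{\sqrt{\log T}}.\tag{9}$$
To see the inequality, restrict to the interval where $1/(4T)\le\bar\Phi(t)\le1/(2T)$. There $\Phi(t)^T\in[1/2,e^{-1/4}]$. The interval has length at least $\log2/(1+\sqrt{2\log(4T)})$, since $-(\log\bar\Phi)'(t)\le1+t$ for $t\ge0$.

We conclude that $R_T\ge cw_n\sigma_n/\sqrt{\log T}\ge c\,w_n^{1+\gamma}\psi(T)\ge c\,b_n\psi(T)$. □

### 4.4 SHARP RATES FOR ONE PRIOR

**Corollary 4.6**

*(i) If $T_1\ge2$ and $T_{i+1}\ge2T_i$ for $i<K$, then*
$$cK^{-1-\gamma}\le\sup_{\text{admissible priors}}\ \min_{i\le K}\frac{R_{T_i}}{\psi(T_i)}\le CK^{-1-\gamma}.$$

*(ii) Every admissible prior has $R_T=o(\psi(T))$. For every positive sequence $\varepsilon_T\to0$, some admissible prior has $R_T\ge\varepsilon_T\psi(T)$ infinitely often.*

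*(iii) An admissible prior with*
$$\liminf_{T\to\infty}R_T\,T^\gamma(\log T)^{3/2+\gamma}(\log\log T)^\beta>0$$
*exists if and only if $\beta>1+\gamma$.*

PROOF. By monotonicity, $c\,a_{n+1}\le R_T/\psi(T)\le Ca_n$ for $n=\lfloor\log_2T\rfloor$.

(i) The integers $n_i=\lfloor\log_2T_i\rfloor$ are distinct. For the lower bound, apply Theorem 4.5 with $b_{n_i+1}=K^{-1-\gamma}$ and all other terms zero. For the upper bound, apply Theorem 4.1 with $N=\lceil K/2\rceil$. At least $K/2$ of the $n_i$ are at least $N$, so $\min_ia_{n_i}\le C2^{-cK}+CK^{-1-\gamma}$.

(ii) Theorem 4.1 gives $\limsup_na_n\le C2^{-cN}$ for every $N$. For the second claim, apply Theorem 4.5 with $b_n=\varepsilon_{2^n}/c$ on a sufficiently sparse infinite set of $n$, and $b_n=0$ elsewhere.

(iii) If $\beta>1+\gamma$, take $b_n$ proportional to $n^{-1-\gamma}(\log(n+1))^{-\beta}$. If $\beta\le1+\gamma$, the stated property would give $a_n^q\ge c'/(n\log n)$ for large $n$, with $c'>0$. For large $N$ we would then have $a_n\ge2C2^{-cN}$ throughout $N\le n\le2^{\sqrt N}$. The sum of $1/(n\log n)$ over this range tends to infinity, contradicting Theorem 4.1. □

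## 5 STATIONARY KERNELS

The construction above uses regions on which the process is almost constant. The following assumption rules these out.

**(A3)** For some $c_1>0$, we have $d(x,y)\ge c_1\|x-y\|$ whenever $\|x-y\|\le c_1$.

Call a stationary kernel on $\mathbb R^D$ *non-degenerate* if its spectral measure $\nu$ is not carried by a proper linear subspace. Such a kernel satisfies (A3). Indeed, for small $x-y$,
$$d(x,y)^2=2\int\big(1-\cos\langle w,x-y\rangle\big)\,\nu(dw)\ge\tfrac12\int_{|w|\le b}\langle w,x-y\rangle^2\,\nu(dw),$$
and the last quadratic form is positive definite when $b$ is large. In this section constants may depend on the prior.

### 5.1 AN IMPROVED EXPONENT

We combine Lemma 3.1 with the usual elimination of cells in a hierarchical partition (compare Munos, 2011).

**Theorem 5.1** *Every admissible prior satisfying (A3) has $R_T\le CT^{-\gamma_*}(\log T)^4$ for $T\ge2$.*

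PROOF. Normalise $r$ as in Section 4.2, and assume that $T$ is large. Put $j_*=\lceil 4\log_2T/(D(4-\alpha))\rceil$, so that
$$\theta_{j_*}\le T^{-\gamma_*},\qquad 4^{j_*}\theta_{j_*}\le4T^{2/D}.$$
Let $\varepsilon_j=C\theta_j\sqrt{\log T}$ with $C$ large. By (3), the event $E=\{\omega_j\le\varepsilon_j\text{ for all }1\le j\le j_*\}$ has probability at least $1-T^{-4}$.

Begin by playing the level-1 centres. At level $j$, keep the played cubes whose centre value is within $\varepsilon_j$ of the best at that level, and play the centres of their children. Stop at level $j_*$, or earlier if the next level would require more than $T/j_*$ evaluations.

On $E$, the cube containing $x^*$ is always kept. So stopping at level $j$ leaves regret at most $\varepsilon_j$, and all kept centres lie in $A_{2\varepsilon_j}$.

By (A3), a set of $d$-diameter $\rho$ contains at most $C(1+2^j\rho)^D$ level-$j$ centres, as one sees by cutting $X$ into pieces of diameter at most $c_1$. On $E$, stopping at a level $j<j_*$ therefore forces
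$$\operatorname{diam}_dA_{2\varepsilon_j}\ge c\,2^{-j}(T/\log T)^{1/D}.$$
Applying Lemma 3.1 on $E$ and Cauchy–Schwarz on its complement gives
$$R_T\le\varepsilon_{j_*}+C\Big(\frac{\log T}T\Big)^{2/D}\sum_{j<j_*}4^j\varepsilon_j^2+CT^{-2}.$$
Since $\alpha\le2$, the terms $4^j\varepsilon_j^2$ are nondecreasing and $\gamma_*\le2$. The claim follows. □

### 5.2 A LOWER BOUND

**Theorem 5.2** *There is a centred admissible prior with a non-degenerate stationary kernel such that $R_T\ge T^{-\gamma_*}(\log T)^{-C}$ for infinitely many $T$. There is another such prior with $R_T\ge T^{-4\gamma_*}(\log T)^{-C}$ for all large $T$.*

PROOF. Convolve white noise on $\mathbb R^D$ with a smooth function of unit $L^2$ norm supported in $[-\frac12,\frac12]^D$. This gives a smooth stationary field of unit variance. Let $f_0,f_1,\dots$ be independent copies. Take scales $\lambda_0=1/4$ and $0<\lambda_n\le\lambda_{n-1}^2$, and put
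$$r(x)=\sum_{n\ge0}\sigma_nf_n(x/\lambda_n),\qquad\sigma_n=2^{-n}\lambda_n^{\alpha/2}.$$
Then
$$d(x,y)^2\le C\sum_n4^{-n}\lambda_n^\alpha\min\{1,\|x-y\|/\lambda_n\}^2\le C\|x-y\|^\alpha,$$
so a constant multiple of $r$ is admissible. The kernel has a spectral density and is therefore non-degenerate.

By Dudley's bound and (1), the field $f_l$ and its derivatives up to order two have expected supremum norm at most $C\sqrt{\log(1/\lambda_l)}$ on $\lambda_l^{-1}X$. In particular, the series converges absolutely in supremum norm, almost surely.

Fix a large $n$, and write
$$\Lambda=\log(1/\lambda_n),\qquad T_n=\Big\lfloor\Lambda^{-D-1}(\lambda_{n-1}/\lambda_n)^{\alpha/(2\gamma_*)}\Big\rfloor.$$
We will prove that
$$R_{T_n}\ge c\,\sigma_n/\sqrt\Lambda\ge c\,\lambda_n^{\alpha/2}\Lambda^{-3/2}.\tag{10}$$
The second inequality holds because $\Lambda\ge2^n$.

*The other scales.* Let $r_-$ and $r_+$ be the sums of the terms with index below and above $n$, and let $M_-=\sup_Xr_-$. Consider the event $E$ that

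- $r_-$ has a maximiser in the interior of $X$;
- its second derivatives are bounded on $X$ by $C\sigma_{n-1}\lambda_{n-1}^{-2}\sqrt\Lambda$;
- $\sup_X|r_+|\le\sigma_n/\sqrt\Lambda$.

The first condition has probability bounded below, uniformly in $n$. Indeed, the zeroth term at the centre of $X$ is independent of its values on $\partial X$ and of all other terms. With positive probability it exceeds those boundary values by more than twice the sum of the supremum norms of the other terms.

The second condition fails with arbitrarily small probability when $C$ is large. This follows from Markov's inequality, since $\sigma_l\lambda_l^{-2}$ at least doubles at each step. The third fails with probability tending to zero, since $\mathbb E\sup_X|r_+|\le C2^{-n}\lambda_n^{3\alpha/4}$. Hence $\mathbb P(E)\ge c$.

From now on, condition on $(f_l)_{l\ne n}$, assume that $E$ holds, and give these fields to the player.

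*A high arm exists.* By Taylor's formula at the interior maximiser, $r_-\ge M_--\sigma_n/\sqrt\Lambda$ on a cube in $X$ of side $c\lambda_{n-1}\sqrt{\sigma_n/(\sigma_{n-1}\Lambda)}$. Since $D(1-\alpha/4)=\alpha/(2\gamma_*)$, this cube contains at least
$$N=c\,\Lambda^{-D/2}(\lambda_{n-1}/\lambda_n)^{\alpha/(2\gamma_*)}$$
points at mutual distance at least $\lambda_n$. The values of $f_n(\cdot/\lambda_n)$ at these points are independent.

Define $u$ by $\bar\Phi(u)=1/N$. For large $n$ we have $1\le u\le C\sqrt\Lambda$. With probability at least $1-1/e$, one of these values exceeds $u$, and then
$$M\ge M_-+\sigma_n\big(u-2/\sqrt\Lambda\big).\tag{11}$$

*The player misses it.* Partition $\mathbb R^D$ into unit cells. Call a cell *high* if $f_n$ exceeds $u-4/\sqrt\Lambda$ somewhere on it. A cell can be covered by $C\Lambda^{D/2}$ cubes of side $\Lambda^{-1/2}$, on each of which $\mathbb E\sup f_n\le C/\sqrt\Lambda$. By (1), a given cell is high with probability at most
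$$C\Lambda^{D/2}e^{-u^2/2}\le C\Lambda^{(D+1)/2}/N.$$

The *block* of a cell consists of the cell and its $3^D-1$ neighbours. The white noise in the block determines $f_n$ on the cell. When $x$ is played, reveal this noise in the block of the cell containing $x/\lambda_n$. Say that a cell is *touched* in the first round in which any noise in its block is revealed.

Each round touches at most $5^D$ cells. Given the history before that round, each of them is high with its unconditional probability, because its block is still unrevealed. Every cell in which the player evaluates has been touched by then. So the probability of evaluating in a high cell within $T_n$ rounds is at most
$$CT_n\Lambda^{(D+1)/2}/N\le C/\sqrt\Lambda.$$
Otherwise, all observed rewards are at most $M_-+\sigma_n(u-3/\sqrt\Lambda)$. Comparing with (11) proves (10).

*Choice of scales.* First take $\lambda_n=\exp(-1/\lambda_{n-1})$. Then $\lambda_{n-1}=1/\Lambda$, $\log T_n\asymp\Lambda$ and $\lambda_n^{\alpha/2}\ge T_n^{-\gamma_*}\Lambda^{-C}$. So (10) gives the first claim.

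Next take $\lambda_n=\lambda_{n-1}^2$. Then $\lambda_{n-2}/\lambda_{n-1}=\lambda_n^{-1/4}$, so $\log T_{n-1}\asymp\Lambda$ and $\lambda_n^{\alpha/2}\ge T_{n-1}^{-4\gamma_*}\Lambda^{-C}$. For $T_{n-1}\le T\le T_n$ we have $R_T\ge R_{T_n}$, and (10) gives the second claim. □

## 6 CONCLUSIONS AND FUTURE WORK

The lower bound of Grünewälder et al. has the correct order when the prior may depend on the horizon. A prior that must be hard at $K$ geometrically separated horizons loses a factor of exact order $K^{1+\gamma}$. For a fixed non-degenerate stationary kernel, the best guaranteed exponent is $\gamma_*$ in place of $\gamma$.

We have not determined the slowest rate that a stationary kernel can sustain at all large horizons. For non-degenerate kernels, our results place its exponent between $\gamma_*$ and $4\gamma_*$. The strategy of Section 4.2 also uses probabilities involving suprema of the process, and we make no claim about its computational cost.

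## A The subtracted term in Theorem 4.1

**Proposition A.1** *For $0<\alpha\le1$, some centred admissible prior has $\sum_na_n^q=\infty$.*

PROOF. Let $\kappa=D(1-q)=\alpha q/2<1$ and $\delta_g=g^{-1/\kappa}/4$. Then $\sum_g\delta_g<\infty$ and $\sum_g\delta_g^\kappa=\infty$. We build processes $r_g$, each constant on finitely many disjoint cubes called its *plateaus*. Start from $r_0=0$, with plateau $X$.

Given $r_{g-1}$, cut each plateau $P$ into $2^{m_PD}$ equal cubes, of side $\rho_P$. Put $\sigma_P=(\delta_g\rho_P)^{\alpha/2}$. On each small cube $Q$, add an independent standard normal multiple of the function
$$\phi_Q(x)=\sigma_P\min\{1,\operatorname{dist}(x,\mathbb R^D\setminus Q)/(\delta_g\rho_P)\}.$$
This defines $r_g$, whose plateaus are the sets $\{\phi_Q=\sigma_P\}$. The integers $m_P$ are distinct across all generations. We take them so large that heights at least halve between generations, that $\sum_g\mathbb E\sup|r_g-r_{g-1}|<\infty$, and that the two further requirements below hold. Let $r=\lim_g r_g$.

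*Admissibility.* We have $k(x,x)-k(x,y)=\sum_Q\phi_Q(x)(\phi_Q(x)-\phi_Q(y))$. The bumps not vanishing at $x$ form a nested chain. The first one with different values at $x$ and $y$ contributes at most $\|x-y\|^\alpha$ in absolute value, because $\alpha\le1$. All later ones vanish at $y$, so their values at $x$ are at most $\|x-y\|^{\alpha/2}$. These values decrease geometrically, since every bump of the chain, except possibly a last one, is at full height at $x$. Thus a constant multiple of $r$ is admissible.

*Volumes and probabilities.* For a plateau $P$ of $r_{g-1}$, let $v_P$ be its volume. Let $E_P$ be the event that $r_{g-1}$ attains its maximum on $P$ and on no other plateau, and put $p_P=\mathbb P(E_P)$. Let $E_P'\subset E_P$ be the event that, in addition, $r_g\le\sup r_{g-1}$ outside $P$. It is independent of the new coefficients inside $P$.

The perturbation $r_g-r_{g-1}$ tends to zero uniformly, in probability, as the $m_P$ grow. So we may require $\mathbb P(E_P')\ge(1-\delta_g)p_P$, with $m_P$ also large enough that some new coefficient in $P$ is positive with probability at least $1-\delta_g$. By symmetry, each new plateau $P'\subset P$ then has
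$$p_{P'}\ge(1-\delta_g)^2\,2^{-m_PD}p_P,\qquad v_{P'}=(1-2\delta_g)^D\,2^{-m_PD}v_P.$$
Since $\sum_g\delta_g<\infty$, the sum $\sum_Pp_P^qv_P^{1-q}$ over each generation stays above a constant $c>0$.

*Regret.* Take $T=2^{m_PD-1}$, and reveal all coefficients except the $2T$ new ones in $P$. The argument leading to (9), applied to $r_g$ on $E_P'$, gives
$$R_T\ge c\,p_P\sigma_P/\sqrt{\log T}-2\,\mathbb E\sup|r-r_g|.$$
We require the later generations to be so small that the second term is at most half the first. Since $\sigma_P=(\delta_g^Dv_P/(2T))^\gamma$, we obtain
$$a_{m_PD-1}^q\ge c\,\delta_g^\kappa\,p_P^qv_P^{1-q}.$$
Summing over plateaus and generations gives $\sum_na_n^q\ge c\sum_g\delta_g^\kappa=\infty$. □
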